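# Data-Driven Safety of Discrete-Time General Nonlinear Systems without the Integrator: Infinite-Horizon LMIs and an Exact Condition for Convex Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety controllers are hard to design from data when the input is constrained and enters the dynamics nonlinearly. By adding an integrator, Samari and Lavaei obtained a finite-horizon guarantee from one noise-free trajectory. This paper removes the integrator. Given a known dictionary of nonlinear terms and one sufficiently rich noisy trajectory, we derive linear matrix inequalities (LMIs) that certify safety over finite or infinite horizons, under bounded disturbances and input constraints. They recover every guarantee of the earlier theorem whose level set lies in its state set. We then show how far a design can go if it knows the dictionary only through the data and a convex envelope of affine models. For convex safe sets and full-dimensional disturbances, one recursion of convex sets is *necessary and sufficient* for every dictionary in the envelope to admit a safe controller of any kind. With noisy data, safety here covers data-consistent coefficients that may vary in time. With exact data and no disturbances, a strictly weaker condition suffices. The horizons of 15 and 560 steps reported for the two earlier case studies both become infinite.

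## 1 Introduction

A safety-critical plant must respect its state and input limits for as long as it operates. Its physics often reveals which nonlinear terms are present, while their coefficients have to be inferred from measurements. Design is hardest when these terms involve the input, because the set of safe inputs may then be nonconvex or even disconnected.

**State-of-the-art.** Control barrier certificates (CBCs) reduce safety to inequalities on a scalar function [2]; see [3] for a survey of data-driven constructions. For systems that are not affine in the input, De Persis, Rotulo and Tesi [4] add an integrator $u^+=\vartheta$, and [5] uses a similar extension for motion planning. Samari and Lavaei [1, Theorem 2] combine the integrator with a quadratic CBC and obtain scalable LMIs under input constraints. They leave disturbances and infinite horizons open. Other recent methods certify invariant polytopes from noisy data, using curvature bounds for input-affine systems [6] or difference-of-convex decompositions [7]. These methods provide sufficient conditions for safety.

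The work closest to ours in technique is that of Aspeel, Girard and Alves Lima [8]. For a known model, they treat an additive approximation error as one-step preview information, in the sense of [9], and recover the input from Brouwer's theorem. The use of a fixed-point equation as a controller is their idea. They prove no converse, and they list multi-step preview as future work. Freezing nonlinear coefficients and applying a fixed-point theorem also has a long history in controllability theory [10].

**Primary contributions.** We improve [1, Theorem 2] in three steps, keeping its known dictionary and its rank condition on the data.

First, Theorem 1 designs a quadratic CBC and an implicit controller from noisy data through LMIs of polynomial size. It covers disturbances, input constraints and infinite horizons. It matches the horizon of [1] whenever the level set used there lies in the state set (Proposition 1). It also succeeds on a plant for which every integrator-based controller and every continuous controller fails.

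Second, Theorem 2 gives the exact safety horizon for the class of all dictionaries that share a convex envelope and the recorded data. The envelope may let the input matrix vary with the input itself. The theorem assumes a convex safe set and full-dimensional disturbances, and lets the coefficients vary among the data-consistent ones. Its converse holds against all causal controllers, including discontinuous ones that know the dictionary. To our knowledge, no such converse was available.

Third, for exact data, no disturbances and a convex safe set, Theorem 3 shows that the design may treat the *entire future* of the nonlinearity as known. This gives an existence result for the multi-step preview raised in [8].

**Organization.** Section 2 defines the systems and certificates. Section 3 presents the data and the LMI design. Section 4 gives the exact condition, a convex program for it, and the disturbance-free result. Section 5 contains the case studies, and Section 6 concludes.

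## 2 General Nonlinear Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, and $\mathcal B$ for the closed unit ball. Stacked vectors are written $[x;u]$, and $\star$ marks blocks fixed by symmetry. For a set of matrices $\mathcal C$ and a vector $\phi$, we put $\mathcal C\phi=\{A'\phi: A'\in\mathcal C\}$. Sums of sets are Minkowski sums. Unless stated otherwise, $\zeta=[x;u;1]$.

### 2.2 Discrete-Time General Nonlinear Systems

**Definition 1 (dt-GNS).** A discrete-time general nonlinear system is given by
$$x^+=Af(x,u)+w,\qquad f(x,u)=[x;u;\Psi(x,u)]\in\mathbb R^N. \tag{1}$$
The dictionary $f$ is known and continuous on $\mathbb R^n\times\mathbb R^m$, and $A$ is unknown. The state set $\mathcal X\subset\mathbb R^n$ is compact. It contains a nonempty compact initial set $\mathcal X_{\mathrm o}$ and an unsafe set $\mathcal X_1$. The input set $U=\{u:a_j^\top u\le1,\ j=1,\dots,\mathrm j\}$ is bounded. The disturbance lies in $W=\{Dd:|d|\le1\}$, where $D$ is known.

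The designs below use the following coarse description of the dictionary.

**Definition 2 (Envelope).** An envelope is a compact convex set $\mathcal D\subset\mathbb R^{N\times(n+m+1)}$ of matrices whose first $n+m$ rows are $[I\ \ 0]$. A dictionary *conforms* to $\mathcal D$ if $f(x,u)\in\mathcal D\zeta$ on $\mathcal X\times U$.

An important instance is a sector description, with $E=[0;I]$ and $g=[g_1;\dots;g_r]$:
$$f(x,u)=L\zeta+Eg(x,u),\qquad |g_i(x,u)|\le|C_i\zeta|\quad\text{on }\mathcal X\times U. \tag{2}$$
With $C=[C_1;\dots;C_r]$, its envelope is $\{L+E\,\mathrm{diag}(\Theta_i)C:\|\Theta_i\|\le1\}$. Such a description always exists: take $r=1$, $g=\Psi$ and $C=[0\ \ 0\ \ \max_{\mathcal X\times U}|\Psi|]$.

### 2.3 Control Barrier Certificates

Let $\mathcal C$ be a compact set of matrices containing $A$. A *controller* is any rule that selects $u(k)\in U$ from $x(0),\dots,x(k)$. For $T\in\mathbb N\cup\{\infty\}$, it is *$T$-safe from $x_0$* if every solution of
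$$x(k+1)=A(k)f(x(k),u(k))+w(k),\qquad A(k)\in\mathcal C,\quad w(k)\in W,\quad x(0)=x_0,$$
stays in $\mathcal X\setminus\mathcal X_1$ for all $k\le T$. For $\mathcal C=\{A\}$, this is robust safety of the true plant.

**Definition 3 (CBC).** A function $B:\mathbb R^n\to\mathbb R_{\ge0}$ is a CBC with constants $\eta\le1$ and $\lambda,c\ge0$ if
$$B\le\eta\ \text{ on }\mathcal X_{\mathrm o},\qquad \{B\le1\}\subset\mathcal X\setminus\mathcal X_1, \tag{3a}$$
and each $x$ with $B(x)\le1$ admits a $u\in U$ such that
$$B(x^+)\le\lambda B(x)+c\quad\text{for all }x^+\in\mathcal Cf(x,u)+W. \tag{3b}$$

Put $\eta_0=\eta$ and $\eta_{k+1}=\lambda\eta_k+c$. If $\eta_k\le1$ for all $k\le T$, induction gives $B(x(k))\le\eta_k$ for these $k$. Inputs satisfying (3b) are then $T$-safe from $\mathcal X_{\mathrm o}$. For $\lambda=1$ this requires $\eta+cT\le1$, and for $\lambda+c\le1$ it holds with $T=\infty$.

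> **Problem 1.** From one noisy trajectory of (1), design a CBC and a controller that respects $U$. Determine the longest safety horizon that can be guaranteed from this trajectory and an envelope of $f$.

## 3 Data-Driven Design of CBC and Safety Controller

An experiment of length $\mathcal T$ provides
$$\mathcal S^+=[x(1)\ \cdots\ x(\mathcal T)],\qquad \mathcal M=[f(x(0),u(0))\ \cdots\ f(x(\mathcal T-1),u(\mathcal T-1))]. \tag{4}$$
We call the states visited in this experiment the *sampled states*. As in [1], $\mathcal M$ is assumed to have full row rank.

The unmeasured noise matrix $\mathcal W=\mathcal S^+-A\mathcal M$ satisfies $\mathcal W\mathcal W^\top\preceq\Omega$ for a known $\Omega$. The choice $\Omega=\mathcal TDD^\top$ is always valid, and $\Omega=0$ describes *exact data*. From now on,
$$\mathcal C=\{A':(\mathcal S^+-A'\mathcal M)(\mathcal S^+-A'\mathcal M)^\top\preceq\Omega\}.$$
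The following parametrization is standard; see, e.g., [11].

**Lemma 1 (Data-based dt-GNS).** Let $G=\mathcal M\mathcal M^\top$, $\hat A=\mathcal S^+\mathcal M^\top G^{-1}$, and $\Xi=\Omega-(\mathcal S^+-\hat A\mathcal M)(\mathcal S^+-\hat A\mathcal M)^\top$. Put $H=\Xi^{1/2}$. Put $J=G^{-1/2}$ if $\Xi\ne0$, and $J=0$ otherwise. Then
$$\mathcal C=\{\hat A+H\Delta J:\|\Delta\|\le1\}. \tag{5}$$

*Proof.* Since $(\mathcal S^+-\hat A\mathcal M)\mathcal M^\top=0$, membership in $\mathcal C$ is equivalent to $(A'-\hat A)G(A'-\hat A)^\top\preceq\Xi$. In particular $\Xi\succeq0$, because $A\in\mathcal C$. The inequality holds exactly when $(A'-\hat A)G^{1/2}=\Xi^{1/2}\Delta$ for some $\|\Delta\|\le1$. ∎

We now state the LMI design. Its decision variables are $\Pi\succ0$, $Y\in\mathbb R^{m\times n}$, $v\in\mathbb R^m$, $Z\in\mathbb R^{m\times(N-n-m)}$, and scalars $\sigma_i>0$ and $\mu,c_1,c_2\ge0$. Let $\Gamma$ and $\Gamma'$ be block diagonal with blocks $\sigma_iI$, sized as $g_i$ and $C_i\zeta$, respectively. Define
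$$R=[Y\ \ v\ \ Z],\qquad \mathcal N=\begin{bmatrix}\Pi&0&0\\Y&v&Z\\0&1&0\end{bmatrix},\qquad \Phi=L\mathcal N+[0\ \ 0\ \ E\Gamma],\qquad e=\begin{bmatrix}0\\1\\0\end{bmatrix}.$$
These matrices are affine in the variables. The multipliers and the change of variables follow standard robust control practice [11, 12, 13].

**Theorem 1 (Data-Driven CBC and Safety Controller).** *Consider (1) with the description (2) and the set (5). Fix $\lambda,\alpha,\beta\ge0$, and suppose that*
$$\begin{bmatrix}\mathrm{diag}(\lambda\Pi,c_1,\Gamma)&\star&\star&\star&\star\\0&c_2I&\star&\star&\star\\ \hat A\Phi&D&\Pi-\mu HH^\top&\star&\star\\ J\Phi&0&0&\mu I&\star\\ C\mathcal N&0&0&0&\Gamma'\end{bmatrix}\succeq0, \tag{6a}$$
$$\begin{bmatrix}\mathrm{diag}(\alpha\Pi,2-\alpha,\beta\Gamma)-ea_j^\top R-R^\top a_je^\top&\star\\ \sqrt\beta\,C\mathcal N&\Gamma'\end{bmatrix}\succeq0\quad\text{for all }j. \tag{6b}$$
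*Suppose also that $B(x)=x^\top\Pi^{-1}x$ satisfies (3a) with $\eta\le1$. Put $K=Y\Pi^{-1}$ and $K_g=Z\Gamma^{-1}$. Then, whenever $B(x)\le1$, the equation*
$$u=Kx+v+K_g\,g(x,u) \tag{7}$$
*has a solution in $U$, and every solution in $U$ satisfies (3b) with $c=c_1+c_2$. Hence $B$ is a CBC. If $\lambda+c_1+c_2\le1$, the safety horizon is infinite.*

*Proof.* Fix $x$ with $B(x)\le1$, so that $x\in\mathcal X$.

We first solve an extension of (7). Let $\pi_U$ be the Euclidean projection onto $U$. For $u\in\mathbb R^m$, let $\tilde g_i(u)$ be the projection of $g_i(x,\pi_U(u))$ onto the centered ball of radius $|C_i\zeta|$. The map $\tilde g$ is continuous and bounded, and by (2) it equals $g(x,\cdot)$ on $U$. For every $u\in\mathbb R^m$, with $z=C\zeta$, we have
$$\tilde g^\top\Gamma^{-1}\tilde g\le z^\top\Gamma'^{-1}z. \tag{8}$$
The map $u\mapsto Kx+v+K_g\tilde g(u)$ sends a large ball into itself, so Brouwer's theorem gives a fixed point. Let $u$ be any fixed point, and put $\xi=[\Pi^{-1}x;1;\Gamma^{-1}\tilde g(u)]$. Then $R\xi=u$, $\mathcal N\xi=\zeta$ and $e^\top\xi=1$.

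Next we show that $u\in U$. Evaluating the quadratic form of (6b) at $[\xi;-\sqrt\beta\,\Gamma'^{-1}z]$ gives
$$2a_j^\top u\le2-\alpha(1-B(x))+\beta\big(\tilde g^\top\Gamma^{-1}\tilde g-z^\top\Gamma'^{-1}z\big)\le2.$$
Thus $u\in U$ and $\tilde g(u)=g(x,u)$. The fixed points are therefore exactly the solutions of (7) in $U$, and they satisfy $\Phi\xi=f(x,u)$.

Finally, let $x^+=(\hat A+H\Delta J)\Phi\xi+Dd$ with $\|\Delta\|\le1$ and $|d|\le1$, and put $y=-\Pi^{-1}x^+$. Evaluating (6a) at $[\xi;d;y;\Delta^\top H^\top y;-\Gamma'^{-1}z]$ gives
$$\begin{aligned}0\le{}&\lambda B(x)+c_1+c_2|d|^2+\big(2y^\top x^++y^\top\Pi y\big)\\&+\big(g^\top\Gamma^{-1}g-z^\top\Gamma'^{-1}z\big)+\mu\big(|\Delta^\top H^\top y|^2-|H^\top y|^2\big).\end{aligned}$$
The first bracket equals $-B(x^+)$. The second is nonpositive by (8), and the third is nonpositive because $\|\Delta\|\le1$. This proves (3b). ∎

**Remark 1 (Computation).** Condition (3a) can be imposed in the same semidefinite program. If $\mathcal X_{\mathrm o}$ lies in the convex hull of points $x_l$, require $\begin{bmatrix}\eta&x_l^\top\\x_l&\Pi\end{bmatrix}\succeq0$. For a polytope $\{x:b_l^\top x\le1\ \forall l\}\subset\mathcal X\setminus\mathcal X_1$, require $b_l^\top\Pi b_l\le1$. Online, (7) is an equation in $m$ unknowns, and its solution need not be unique. For $m=1$, bisection applies to the extended equation in the proof. We make no polynomial-time claim for solving (7) in general.

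**Remark 2 (Exact Data).** Let $H=0$, $J=0$ and $\mu=0$. By Schur complements, (6a) is equivalent to
$$B\big(\hat A(L\zeta+Eg)+Dd\big)+\sum_i\frac{|C_i\zeta|^2-|g_i|^2}{\sigma_i}\le\lambda B(x)+c_1t^2+c_2|d|^2 \tag{9a}$$
for all free $x,t,g,d$, where now $\zeta=[x;Kx+vt+K_gg;t]$. If also $v=0$ and $C_i=[0\ \ 0\ \ \rho_i]$, then for $\alpha,\beta>0$ condition (6b) reads
$$\frac{a_j^\top K\Pi K^\top a_j}{\alpha}+\frac{a_j^\top K_g\Gamma K_g^\top a_j}{\beta}+\alpha+\beta\sum_i\frac{\rho_i^2}{\sigma_i}\le2. \tag{9b}$$
If $K_g=0$, one may take $\beta=0$ and omit the second term.

To compare with [1], let $\Omega=0$ and $D=0$, and write $Af=A_1[x;u]+A_2\Psi$. Theorem 2 of [1] works on a compact set $\mathcal X^\zeta=\mathcal X\times U'$ with $U'\supset U$. It produces $P\succ0$, $\varpi>0$ and closed-loop matrices $G_1=[A_1;K_1]$ and $G_2=[A_2;K_2]$ with
$$(1+\varpi)G_1^\top PG_1\preceq P,\qquad c_a=(1+\varpi^{-1})\lambda_{\max}(P)\max_{\mathcal X^\zeta}|G_2\Psi|^2.$$
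Its certificate $B_a(x,u)=[x;u]^\top P[x;u]$ is at most $\eta_a>0$ on $\mathcal X_{\mathrm o}\times\{0\}$. It is at least $\gamma_a$ at points of $\mathcal X^\zeta$ with $x\in\mathcal X_1$ or $u\notin U$. The certified horizons are those with $\eta_a+c_aT<\gamma_a$.

**Proposition 1 (Recovery of the Integrator-Based Guarantee).** *In this setting, suppose that $\gamma:=\eta_a+c_aT<\gamma_a$ and $\{B_a\le\gamma\}\subset\mathcal X^\zeta$. Then Theorem 1, applied to the equivalent dictionary $[x;u;A_2\Psi]$, certifies the horizon $T$.*

Some containment of this kind is also needed in [1], since $c_a$ bounds the nonlinearity only on $\mathcal X^\zeta$.

*Proof.* Exact data determine $A$, so the new dictionary is known. For it, $\hat A=[A_1\ \ I]$, $H=0$ and $J=0$. Take one block $g=A_2\Psi$, with $C=[0\ \ 0\ \ \rho]$ and $\rho=\max_{\mathcal X\times U}|g|$.

Let $\Pi$ and $Y$ be the $(1,1)$ and $(2,1)$ blocks of $\gamma P^{-1}$. Then $P[I;K]=\gamma[\Pi^{-1};0]$, and hence
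$$\gamma B(x)=B_a(x,Kx)=\min_uB_a(x,u).$$
If $B(x)\le1$, it follows that $x\in\mathcal X\setminus\mathcal X_1$ and $Kx\in U$. Thus (3a) holds with $\eta=\eta_a/\gamma$, and $a_j^\top K\Pi K^\top a_j\le1$. The latter is (9b) for $v=0$, $Z=0$, $\alpha=1$ and $\beta=0$.

Put $\sigma_1^{-1}=(1+\varpi^{-1})\lambda_{\max}(P)/\gamma$. For all $x$ and $g$, Young's inequality gives
$$B(A_1[x;Kx]+g)\le\gamma^{-1}B_a\big(G_1[x;Kx]+[g;0]\big)\le B(x)+|g|^2/\sigma_1.$$
This is (9a) with $\lambda=1$, $c_2=0$ and $c_1=\rho^2/\sigma_1\le c_a/\gamma$. Hence $\eta+c_1T\le1$. ∎

Theorem 1 restricts the CBC to be quadratic and the controller to the form (7). The next section removes both restrictions.

## 4 Exact Condition and Alternative Computation

In this section, $\mathcal X$ is convex and $\mathcal X_1=\emptyset$, so that $\mathcal X$ itself is the safe set. We fix an envelope $\mathcal D$ to which $f$ conforms. Each $\theta\in\mathcal D$ defines a *frozen* affine dictionary $\theta\zeta$.

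We use Kakutani's theorem [14]: a set-valued self-map of a nonempty compact convex subset of Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma 2 (Frozen Models).** *Let $Q\subset\mathbb R^p$ and $\mathcal E\subset\mathbb R^{s\times(p+1)}$ be nonempty, compact and convex. Let $\phi:Q\to\mathbb R^s$ be continuous with $\phi(\xi)\in\mathcal E[\xi;1]$ on $Q$. Let $\mathcal K\subset\mathbb R^p\times\mathbb R^s$ be closed and convex. If each $\theta\in\mathcal E$ admits a $\xi\in Q$ with $(\xi,\theta[\xi;1])\in\mathcal K$, then $(\xi,\phi(\xi))\in\mathcal K$ for some $\xi\in Q$.*

*Proof.* On $Q\times\mathcal E$, consider the map
$$(\xi,\theta)\mapsto\{\xi'\in Q:(\xi',\theta[\xi';1])\in\mathcal K\}\times\{\theta'\in\mathcal E:\theta'[\xi;1]=\phi(\xi)\}.$$
Both factors are nonempty by hypothesis. They are convex because $\theta[\xi;1]$ is affine in each argument separately. The graph is closed by continuity. At a fixed point, $(\xi,\theta[\xi;1])\in\mathcal K$ and $\theta[\xi;1]=\phi(\xi)$. ∎

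### 4.1 Necessary and sufficient condition

In this subsection, $W$ may be any nonempty compact set. Define $\mathcal V_0=\mathcal X$ and
$$\mathcal V_{k+1}=\{x\in\mathcal X:\ \forall\theta\in\mathcal D\ \ \exists u\in U\ \text{ with }\ \mathcal C\theta\zeta+W\subset\mathcal V_k\},\qquad \mathcal V_\infty=\bigcap_k\mathcal V_k. \tag{10}$$
This is the classical backward recursion for a linear system with a measured parameter [15]. In (1), however, the parameter depends on the input that is being chosen.

The sets $\mathcal V_k$ are nested, compact and convex, and possibly empty. Nestedness follows by induction. For each $\theta$, the admissible pairs $(x,u)$ form a compact convex set, and $\mathcal V_{k+1}$ is the intersection of the projections of these sets. Moreover,
$$\forall x\in\mathcal V_\infty\ \ \forall\theta\in\mathcal D\ \ \exists u\in U:\quad\mathcal C\theta\zeta+W\subset\mathcal V_\infty, \tag{11}$$
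because the inputs admissible for $\mathcal V_0,\mathcal V_1,\dots$ form nested nonempty compact sets.

Call a continuous dictionary *indistinguishable from $f$* if it conforms to $\mathcal D$ and equals $f$ at every sampled state, for all inputs. Such a dictionary reproduces the recorded experiment and yields the same set $\mathcal C$.

**Theorem 2 (Exact Safety Horizon).** *Let $\mathcal X$ be convex, $\mathcal X_1=\emptyset$, and $T\in\mathbb N\cup\{\infty\}$.*

1. *Every continuous dictionary conforming to $\mathcal D$ admits a controller that is $T$-safe from all of $\mathcal V_T$.*
2. *Let $W$ be the closure of its interior, as it is when $D$ has full row rank. Suppose that $x_0\notin\mathcal V_T$ is not a sampled state. Then some dictionary $\tilde f$ indistinguishable from $f$ admits no controller that is $T$-safe from $x_0$. This $\tilde f$ is time-invariant, and it is smooth if $f$ is.*

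*Consequently, if $W$ is the closure of its interior and $\mathcal X_{\mathrm o}$ has no isolated points, then every dictionary indistinguishable from $f$ admits a controller that is $T$-safe from $\mathcal X_{\mathrm o}$ if and only if $\mathcal X_{\mathrm o}\subset\mathcal V_T$.*

*Proof.* For part 1, write $f$ for the dictionary in question, and let $x\in\mathcal V_{k+1}$. Apply Lemma 2 with $Q=\{x\}\times U$, $\mathcal E=\mathcal D$, $\phi=f$ and
$$\mathcal K=\mathbb R^{n+m}\times\{\varphi:\mathcal C\varphi+W\subset\mathcal V_k\}.$$
It gives a $u\in U$ with $\mathcal Cf(x,u)+W\subset\mathcal V_k$. For finite $T$, these inputs keep $x(k)\in\mathcal V_{T-k}$. For $T=\infty$, the same argument with (11) keeps the state in $\mathcal V_\infty$.

For part 2, we build a finite set of states on which the disturbance can trap every controller. For $y\notin\mathcal V_\infty$, define its *rank* as $\min\{k:y\notin\mathcal V_k\}$. Rank zero means $y\notin\mathcal X$. The rank of $x_0$ is finite and at most $T$. If it is zero, there is nothing to prove.

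Let $y$ have rank $k\ge1$. By (10), we can fix $\theta_y\in\mathcal D$ such that each $u\in U$ admits $A_u\in\mathcal C$ and $w\in W$ with
$$y_u:=A_u\theta_y[y;u;1]+w\notin\mathcal V_{k-1}.$$
The set $\mathcal V_{k-1}$ is closed and $\operatorname{int}W$ is dense in $W$. Hence the points $w\in\operatorname{int}W$ with this property form a nonempty open set. We choose one for which $y_u$ is not a sampled state. The set
$$O_u=\{u'\in U:\ y_u-A_u\theta_y[y;u';1]\in\operatorname{int}W\}$$
is open in $U$ and contains $u$. By compactness, finitely many of these sets cover $U$. Let $F(y)$ be the corresponding finite set of points $y_u$. Its elements are not sampled states, they have rank below $k$, and
$$F(y)\cap\big(\mathcal C\theta_y[y;u;1]+W\big)\ne\emptyset\quad\text{for every }u\in U. \tag{12}$$

Start from $x_0$ and apply $F$ repeatedly to all points of positive rank. Ranks decrease, so the points of positive rank obtained in this way, including $x_0$, form a finite set $\mathcal G$. For $y\in\mathcal G$, choose smooth functions $\chi_y:\mathbb R^n\to[0,1]$ with $\chi_y(y)=1$, whose supports are pairwise disjoint and contain no sampled state. Define
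$$\tilde f(x,u)=\Big(1-\sum_{y\in\mathcal G}\chi_y(x)\Big)f(x,u)+\sum_{y\in\mathcal G}\chi_y(x)\,\theta_y\zeta. \tag{13}$$
Since $\mathcal D\zeta$ is convex, $\tilde f$ conforms to $\mathcal D$. It equals $f$ at the sampled states, and it is smooth if $f$ is.

At each $y\in\mathcal G$ we have $\tilde f(y,u)=\theta_y[y;u;1]$ for all $u$. Whatever input a controller selects there, (12) provides $A(k)\in\mathcal C$ and $w(k)\in W$ that move the state into $F(y)$. The new state has lower rank, and it lies in $\mathcal G$ or outside $\mathcal X$. The state therefore leaves $\mathcal X$ at a finite time no later than $T$.

For the last assertion, sufficiency is part 1. If $\mathcal X_{\mathrm o}\setminus\mathcal V_T$ is nonempty, it is relatively open in a set without isolated points, and hence infinite. It then contains a state that was not sampled, and part 2 applies. ∎

**Remark 3 (Scope of the Converse).** Under these assumptions, no method that relies only on the data and the envelope can certify a longer horizon than (10), whatever certificates it uses. A method that uses more about $f$, such as the curvature information in [6, 7], may do better on a particular plant. With exact data, the converse concerns the true constant matrix $A$. With noisy data it concerns sequences $A(k)\in\mathcal C$. Every CBC valid on all of $\mathcal C$ protects against such sequences, but a controller that learns a constant $A$ online need not.

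**Remark 4 (Non-Affinity and Convexity).** Keep $\mathcal C$ fixed, and replace $f$ in (13) by any frozen dictionary. The resulting $\tilde f$ is affine in $u$. Thus the non-affine members of an envelope are never harder to keep safe than its worst input-affine member. Convexity of the safe set is needed here. Take $x^+=u+\psi$ with $|u|,|\psi|\le1$ and the safe set $\{1\le|x|\le2\}$. Every constant $\psi$ admits a safe input, but $\psi=-u$ admits none.

### 4.2 A finite convex program

The infinite-horizon condition can be tested, up to any margin, by one second-order cone program. The construction uses vertex inputs as in [15], and a margin in the spirit of [16].

Let $\mathcal X$ be a polytope, let $W$ be as in Definition 1, and fix $\varepsilon>0$. Choose $\delta\in(0,1]$ such that
$$\delta\operatorname{diam}\mathcal X\le\varepsilon/2,\qquad \delta\big(\|\hat A\|+\|H\|\|J\|\big)\max_{\mathcal X\times U}|\zeta|\le\varepsilon/2.$$
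Let $\mathcal Y$ and $\mathcal D_\delta$ be finite $\delta$-dense subsets of the unit sphere of $\mathbb R^n$ and of $\mathcal D$. The variables are $x_y\in\mathcal X$ and $u_{y\theta}\in U$. With $\varphi_{y\theta}=\theta[x_y;u_{y\theta};1]$, require for all $y,y'\in\mathcal Y$ and $\theta\in\mathcal D_\delta$ that
$$\max_{x\in\mathcal X_{\mathrm o}}y^\top x+\varepsilon\le y^\top x_y, \tag{14a}$$
$$y'^\top\hat A\varphi_{y\theta}+|H^\top y'|\,|J\varphi_{y\theta}|+|D^\top y'|+\varepsilon\le y'^\top x_{y'}. \tag{14b}$$

**Proposition 2 (Two-Sided Correctness Guarantee).** *If (14) is feasible, let $S$ be the convex hull of the points $x_y$. Then $B=1+\operatorname{dist}^2(\cdot,S)$ is a CBC with $\eta=c=1$ and $\lambda=0$, so the horizon is infinite. If (14) is infeasible, some dictionary indistinguishable from $f$ admits no controller that is $\infty$-safe from all of $\mathcal X_{\mathrm o}+\varepsilon\mathcal B$ under disturbances in $W+\varepsilon\mathcal B$.*

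*Proof.* We first show that
$$y^\top z+\varepsilon/2\le y^\top x_y\ \text{ for all }y\in\mathcal Y\quad\Longrightarrow\quad z\in S. \tag{15}$$
Suppose that $z\notin S$. Let $p$ be its projection onto $S$, and put $\nu=(z-p)/|z-p|$. Choose $y\in\mathcal Y$ with $|y-\nu|\le\delta$. Then $y^\top(z-p)>0$ and $\nu^\top(p-x_y)\ge0$, so
$$y^\top(z-x_y)>(y-\nu)^\top(p-x_y)\ge-\varepsilon/2.$$
This proves (15).

Let (14) be feasible. By (14a) and (15), $\mathcal X_{\mathrm o}\subset S\subset\mathcal X$. Take a convex combination $x=\sum_yt_yx_y$ and any $\theta'\in\mathcal D$. Choose $\theta\in\mathcal D_\delta$ within $\delta$ of $\theta'$, and put $u=\sum_yt_yu_{y\theta}$.

The first three terms of (14b) sum to the maximum of $y'^\top z$ over $z\in\mathcal C\varphi_{y\theta}+W$. By convexity and the choice of $\delta$, every $z\in\mathcal C\theta'\zeta+W$ satisfies the premise of (15), and so lies in $S$. Lemma 2 now gives an input $u\in U$ with $\mathcal Cf(x,u)+W\subset S$, which is (3b).

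For the second claim, let $\mathcal V_\infty^\varepsilon$ be the limit set of (10) for $W+\varepsilon\mathcal B$. Suppose that it contains $\mathcal X_{\mathrm o}+\varepsilon\mathcal B$. Let $x_y$ maximize $y^\top x$ over $\mathcal V_\infty^\varepsilon$, and take $u_{y\theta}$ from (11). These points satisfy (14). Infeasibility therefore excludes the containment, and Theorem 2 applies to the enlarged sets. ∎

The size of (14) is exponential in $n$ and in the dimension of $\mathcal D$, so Theorem 1 remains the scalable design.

### 4.3 The disturbance-free case

In (10), the input may depend on the current frozen model only. In the setting of [1], it may depend on all future ones as well.

**Theorem 3 (Unlimited Preview).** *Let $\mathcal C=\{A\}$, $W=\{0\}$ and $T\in\mathbb N\cup\{\infty\}$, with $\mathcal X$ convex and $\mathcal X_1=\emptyset$. Suppose that every sequence $\theta(0),\theta(1),\dots$ in $\mathcal D$ admits inputs in $U$, which may depend on the whole sequence, that keep the solution of*
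$$x(k+1)=A\theta(k)\zeta(k),\qquad x(0)=x_0,$$
*in $\mathcal X$ for all $k\le T$. Then (1) admits a controller that is $T$-safe from $x_0$.*

*Proof.* The case $T=0$ is trivial. For finite $T\ge1$, apply Lemma 2 to $\xi=(x(k),u(k))_{k<T}\in Q=(\mathcal X\times U)^T$. Take $\phi(\xi)=(f(x(k),u(k)))_{k<T}$, and let $\mathcal E=\mathcal D^T$ act blockwise. Let $\mathcal K$ consist of the pairs $(\xi,\varphi)$ with
$$x(0)=x_0,\qquad x(k+1)=A\varphi_k\ \ (k<T-1),\qquad A\varphi_{T-1}\in\mathcal X.$$
The lemma yields a safe trajectory of (1). For $T=\infty$, the input sequences that are safe up to times $1,2,\dots$ form nested nonempty compact subsets of $U^{\mathbb N}$. Their intersection is nonempty. ∎

**Remark 5 (Strictness).** The hypothesis of Theorem 3 holds on $\mathcal V_T$, and it can hold elsewhere. Consider
$$x_1^+=x_2+\psi(x,u),\qquad x_2^+=u,\qquad x_3^+=1,$$
with frozen models $\psi=\omega x_3$, $|\omega|\le1$. Let $U=[-1,1]$ and $\mathcal X=[-\frac12,\frac12]\times[-1,1]\times[0,1]$. From $x_0=0$, the inputs $u(k)=-\omega(k+1)$ keep $x_1\equiv0$. Hence every conforming dictionary admits an $\infty$-safe controller from the origin. Yet $\mathcal V_1$ has no point with $x_3=1$, so $\mathcal V_2=\emptyset$. In particular, the assumption on $W$ in Theorem 2 cannot be dropped.

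## 5 Case Studies

All certificates below are verified analytically, and no simulations are reported. As in [1], the data are taken to be exact and of full rank. Thus $\hat A=A$, and dictionary terms with zero coefficients can be discarded. Disturbances act during operation.

**First and Second Case Studies.** The two plants of [1] consist of $\ell=1$ and $\ell=5$ blocks
$$p_i^+=p_i+\tau(q_i+\phi_i(u_i)),\qquad q_i^+=q_i+\tau(-p_i+q_i+h_i(p_i)+u_i),$$
with $\tau=0.01$ and $|u_i|\le\bar u$. Each $\phi_i$ is a sine or cosine. In the first plant, $h_1=-\ln(1+p_1^2)$. In the second, each $h_i$ is, up to sign, the $\tanh$, $\sin$, $\cos$ or $\arctan$ of $1+p_i^2$. Hence $|h_i|\le\bar h$ on $\mathcal X$, with the values below.

| $\ell$ | $\mathcal X$ | $\mathcal X_{\mathrm o}$ | $\mathcal X_1$ | $\bar u$ | $\bar h$ | Horizon from [1, Theorem 2] |
|---|---|---|---|---|---|---|
| 1 | $[-5,5]^2$ | $[-1,1]^2$ | $\pm[3,5]^2$ | 15 | 3.3 | 15 |
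| 5 | $[-10,10]^{10}$ | $[-2,2]^{10}$ | $\pm[7,10]^{10}$ | 30 | 1.6 | 560 |

We add disturbances with $D=0.004\sqrt\ell\,I$. We use the blocks $g_1=\phi$ and $g_2=h$, with constant bounds $\rho_1^2=\ell$ and $\rho_2^2=\ell\bar h^2$. With $s_i=q_i+p_i/2$, take
$$B=\frac1{14\ell}\sum_i(p_i^2+s_i^2),\qquad u_i=\tfrac34p_i-2s_i-h_i(p_i)-\tfrac12\phi_i(u_i).$$
Each input equation is a scalar contraction. Choose
$$\lambda=0.9952,\quad c_1=0.0028,\quad c_2=0.002,\quad\sigma_1=560\ell,\quad\sigma_2=1000\ell\bar h^2,\quad\alpha=\tfrac12,\quad\beta=100.$$

The closed loop is
$$\begin{bmatrix}p_i^+\\s_i^+\end{bmatrix}=\begin{bmatrix}0.995&0.01\\-0.01&0.995\end{bmatrix}\begin{bmatrix}p_i\\s_i\end{bmatrix}+\begin{bmatrix}0.01\\0\end{bmatrix}\phi_i+\begin{bmatrix}1&0\\ \frac12&1\end{bmatrix}w_i.$$
The two square matrices have squared norms $0.990125$ and less than $1.65$. Convexity of $|\cdot|^2$, with weights $0.995$, $0.004$ and $0.001$, gives
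$$B(x^+)\le\lambda B(x)+|\phi|^2/\sigma_1+c_2|d|^2$$
for all $x,\phi,h,d$. Since $\sum_i\rho_i^2/\sigma_i=\frac1{560}+\frac1{1000}<c_1$, condition (9a) holds. The left side of (9b) is at most
$$\frac{\ell\,(127.75+1.4+10\bar h^2)}{\bar u^2}+0.78,$$
which is below $1.84$ for the first plant and below $1.64$ for the second.

It remains to check (3a). On $\mathcal X_{\mathrm o}$, $B$ is at most $3.25/14$ and $65/70$, respectively. On $\mathcal X_1$, every block has $p_i^2+s_i^2>14$. On $\{B\le1\}$, every state coordinate is at most $\sqrt{17.5\,\ell}$ in modulus, so this set lies in $\mathcal X$. Since $\lambda+c_1+c_2=1$, both plants are safe over an infinite horizon.

**Third Case Study.** This example shows that removing the integrator can be essential. For $b\ge6$, consider
$$x^+=bx+u+4\sin u+w,\qquad|w|\le1,\qquad|u|\le\bar u=2b+4,$$
with $\mathcal X=\mathcal X_{\mathrm o}=[-2,2]$ and $\mathcal X_1=\emptyset$. Take $g=\sin u$ with $\rho_1=1$, and
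$$\Pi=\sigma_1=4,\quad K=-b,\quad K_g=-4,\quad v=0,\quad\lambda=\tfrac12,\quad c_1=c_2=\tfrac14,\quad\alpha=\tfrac{2b}{\bar u},\quad\beta=\tfrac{16}{\bar u}.$$
Then $x^+=w$, so (9a) holds, and (9b) holds with equality. Theorem 1 certifies an infinite horizon.

*Every integrator-based controller fails within two steps.* Such a controller fixes $u(1)$ before $x(1)$ is measured. The disturbances $w(0)=w(1)=1$ and $w(0)=w(1)=-1$ then give values of $x(2)$ that differ by $2b+2>4$. It would need a safe interval wider by a factor of at least $(b+1)/2$, which is unbounded in $b$.

*Every continuous controller fails in one step, even for $w=0$.* Suppose that $u(0)=\kappa(x(0))$ is continuous and keeps $x(1)\in\mathcal X$ for all $x(0)\in\mathcal X_{\mathrm o}$. This covers continuous dynamic controllers with a continuous initialization. Then $\kappa(2)\le-6$ and $\kappa(-2)\ge6$. By the intermediate value theorem, there are $x''<x'$ with $\kappa(x')=\pi/2$ and $\kappa(x'')=3\pi/2$. Their successors differ by $b(x'-x'')+8-\pi>4$, which is a contradiction.

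## 6 Conclusion and Discussion

Replacing the integrator of [1] by an implicit controller retains an LMI design, and extends it to noisy data, disturbances and infinite horizons. For convex safe sets and full-dimensional disturbances, the recursion (10) gives exactly the robust horizon that the data and an envelope can guarantee. With exact data and no disturbances, the design may in addition use unlimited preview of the nonlinearity.

Several limits remain. The LMIs are only sufficient, the program (14) grows exponentially with dimension, and the controller solves a nonlinear problem online. Exactness refers to all dictionaries in an envelope rather than to a single one. We have not found an exact condition for time-invariant dictionaries without disturbances, or for controllers that learn a constant matrix $A$ during operation.
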